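# The Label Cost of Semi-Supervised Off-Policy Evaluation When Past Outcomes Are Unlabeled Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential treatment rules are often evaluated from health records whose outcomes can be read only by chart review. Sonabend-W et al. (2020) showed that a semi-supervised doubly robust estimator based on $n$ randomly labeled records is asymptotically normal around the value of the rule, provided the errors of the $Q$-functions and propensity scores satisfy $\epsilon_Q\epsilon_\pi=o(n^{-1/2})$. We find the best possible remainder in this theorem when $r$ further records may be chosen for review from a large unlabeled set. The obstacle is that the first outcome confounds the second treatment, yet cannot be seen when the records are chosen. If this outcome has $J$ effective levels and $\sqrt J\epsilon_Q\epsilon_\pi$ is bounded, the minimax remainder over all estimators and adaptive review designs has order
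$$\min\Big\{\epsilon_Q\epsilon_\pi,\ \sqrt{(\epsilon_Q^2+\epsilon_\pi^2+\sqrt J\,\epsilon_Q\epsilon_\pi)/r}\Big\}.$$
With $o(n)$ chosen reviews, consistency at any rate replaces the product condition. With $O(n)$ reviews, no model fitted to the labels has to be correct. Real-valued outcomes need total smoothness above $1/2$ in the outcome coordinate alone, and this threshold cannot be lowered. Over $T$ stages with one-step outcome memory, accuracy $\varepsilon$ costs order $T^3/\varepsilon^2$ chosen reviews, against at least order $2^T/\varepsilon^2$ random ones.

## 1 Introduction

Patients with a chronic disease are treated repeatedly, and each decision responds to the result of the last. Methods such as $Q$-learning and $A$-learning (Watkins, 1989; Murphy, 2003) learn treatment rules from these histories, and electronic health records (EHR) supply histories in large numbers. The outcomes usually have to be recovered by chart review. A typical study therefore has $n$ labeled records and $N\gg n$ unlabeled ones.

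Sonabend-W et al. (2020) developed semi-supervised learning (SSL) for this problem. Their main theorem gives an asymptotically linear expansion for a doubly robust estimator of the value of the two-stage $Q$-learning rule. Their double robustness proposition centers the expansion at the true value when the product of the two nuisance errors is $o_P(n^{-1/2})$. The imputation models may be wrong, but the $Q$-functions and propensity scores may not both be wrong, or both converge slowly.

Related SSL work has concentrated on the variance. It covers treatment effects with surrogates (Kallus and Mao, 2020; Cheng et al., 2021), general efficiency bounds (Xu et al., 2025) and two-phase studies (Barnatchez et al., 2025; Qiu et al., 2026). Gilbert et al. (2014) and Zrnic and Candès (2024) choose labeling probabilities to minimize the variance. Huang et al. (2027) obtain minimax label requirements for policy learning in a one-stage randomized trial. As for the bias, the product of errors cannot be improved for fully labeled random samples without structural assumptions (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Higher-order estimators improve it, but need smoothness that grows with the dimension of all the confounders (Robins et al., 2008, 2009).

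In an EHR study the analyst decides which charts are read. We keep the random sample of Sonabend-W et al. and allow $r\ge0$ further reviews of chosen records, so that their design is the case $r=0$. Similar records can then be reviewed together. However, they can be matched only on the visible history, and the intermediate outcome is a confounder outside it. We make three contributions.

1. We determine the exact order of the best remainder, with a lower bound that covers every adaptive design (Theorem 2). The term $\sqrt J\epsilon_Q\epsilon_\pi$ is the price of the confounder that cannot be matched.
2. We prove asymptotic normality for the value of the $Q$-learning rule with no rate condition on the working models fitted to the labels (Theorem 3). The accuracy that is still required can be supplied by unlabeled data (Proposition 4).
3. We find the exact dependence on the horizon for binary outcomes with one-step memory (Theorem 5).

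Several tools are borrowed. Estimating the bias by a projected second-order statistic is due to Robins et al. (2008). Replication at a common covariate value and antithetic multilevel corrections come from nested simulation (Sun et al., 2011; Giles, 2015). Our outcome bins are the statistically equivalent blocks of Tukey (1947). The lower bound uses random signs as in Robins et al. (2009), and is related to adaptive estimation of mixtures of coins (Lee and Valiant, 2021). The long-horizon estimator joins observed transitions as in Fonteneau et al. (2010).

Section 2 gives the setup, Section 3 the estimator and Section 4 the theory. Section 5 discusses limitations. Proofs and technical lemmas are in Appendices A and B.

## 2 Problem setup

A record is $L=(U,Y_2,Y_3)$, with law $P$. Its visible part is $U=(O_1,A_1,W_1,O_2,A_2,W_2)$, where $O_t$ are covariates, $A_t\in\{0,1\}$ are treatments and $W_t$ are surrogates. The outcome $Y_{t+1}$ follows $A_t$, and $Y_2$ takes values in a set $\mathcal Y\subset\mathbb R$.

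The labeled sample $\mathcal L$ has $n$ independent records. The unlabeled sample $\mathcal U$ lists $N$ more, of which only $U$ is seen. A *review* reveals $(Y_2,Y_3)$ for one record of $\mathcal U$. A *procedure with budget $r$* makes at most $r$ reviews, each chosen from everything seen so far and possibly at random, and returns an estimate.

Write
$$H_1=S_1=O_1,\qquad H_2=(O_1,A_1,O_2),\qquad S_2=(H_2,Y_2),\qquad Y=Y_2+Y_3 .$$
As in Sonabend-W et al., a rule $d=(d_1,d_2)$ has $d_t$ a function of $H_t$. Let $I_t=1\{A_t=d_t(H_t)\}$, which is visible, and define
$$\pi_t=P(I_t=1\mid S_t),\qquad Q_2=E(Y\mid S_2,I_2=1),\qquad Q_1=E(Q_2\mid S_1,I_1=1).$$
The value is $V=V(d)=EQ_1$. Under consistency and sequential ignorability, it is the mean total outcome under $d$.

Let $p_t(S_t)$ and $q_t(S_t)$ be working versions of $\pi_t$ and $Q_t$, and let $\mu(U)$ be an imputation function. Until Section 4.2, these functions and the rule are fixed, as they are after conditioning on training data.

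## 3 Semi-Supervised Off-Policy Evaluation with Chosen Reviews

### 3.1 The doubly robust estimator and its bias

With $w_t=I_t/p_t$, the doubly robust score and its SSL average are
$$\phi=q_1+w_1(q_2-q_1)+w_1w_2(Y-q_2),\qquad \hat V_0=\mathbb P_n(\phi-\mu)+\mathbb P_N\mu .$$
Here $\mathbb P_n$ and $\mathbb P_N$ average over $\mathcal L$ and $\mathcal U$. Sonabend-W et al. impute and recenter the terms of $\phi$ separately; $\hat V_0$ does so with a single function. For any estimator $\tilde V$, define its *remainder* $R(\tilde V)$ by
$$\tilde V-V=(\mathbb P_n-P)(\phi-\mu)+(\mathbb P_N-P)\mu+R(\tilde V).\tag{1}$$
Equivalently, $R(\tilde V)=\tilde V-\hat V_0-B$, where $B=V-E\phi$. Put
$$g=w_1(1-w_2),\qquad e=Y-q_2,\qquad u=w_1\Big(\frac1{\pi_2}-\frac1{p_2}\Big),\qquad b=Q_2-q_2 .$$
Then $E(g\mid S_2)=\pi_2u$ and $E(e\mid S_2,I_2=1)=b$. Iterated expectation gives $E\phi=Eq_1+E\{w_1(Q_1-q_1)\}-E(gb)$, so
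$$B=E\{(1-\pi_1/p_1)(Q_1-q_1)\}+E(I_2ub).\tag{2}$$
Unlabeled data can control the first term, because they determine $\pi_1$. They do not determine $\pi_2$, which depends on $Y_2$.

### 3.2 Estimating the bias

Partition the range of $H_2$ into $k$ cells, and let $Z$ be the cell of a record.

**Step I: Matching.** To form a *cluster of size $m$*, read the cell $z$ of the next record in $\mathcal U$. Continuing down the list, take the next $m$ records with $Z=z$ as group 1. Then take the next $m$ records with $Z=z$ and $I_2=1$ as group 2. Review these $2m$ records. Records that are passed over are not used in later clusters.

**Step II: Blocking on the revealed outcome.** Let $1\le J\le m/2$. Order the reviewed records by $Y_2$, breaking ties with independent uniform marks. The group 2 records whose ranks within that group are $\lfloor j(m+1)/J\rfloor$, $1\le j<J$, are *cut points*. They divide the ordering into $J$ blocks. Let $\hat b_j$ be the mean of $e$ over the group 2 records strictly inside block $j$. With $j(i)$ the block of record $i$, set
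$$\hat\eta(m,J)=\frac1m\sum_{i\in\text{group 1}}g_i\,\hat b_{j(i)} .$$

**Step III: Combining cluster sizes.** Choose $\zeta\in(0,1)$ and positive integers $m_0\ge2J_0$, $r\ge4m_0$. For $\ell\ge0$ put
$$m_\ell=2^\ell m_0,\qquad J_\ell=\lfloor2^{\zeta\ell}J_0\rfloor,\qquad K_\ell=\Big\lfloor\frac r{4(\ell+1)^2m_\ell}\Big\rfloor ,$$
and let $\ell^*$ be the last level with $K_\ell\ge1$. At each level $\ell\le\ell^*$, form $K_\ell$ clusters of size $m_\ell$. For each cluster compute
$$D_0=\hat\eta(m_0,J_0),\qquad D_\ell=\hat\eta(m_\ell,J_\ell)-\tfrac12\{\hat\eta'(m_{\ell-1},J_{\ell-1})+\hat\eta''(m_{\ell-1},J_{\ell-1})\}\quad(\ell\ge1).$$
Here $\hat\eta'$ uses the first halves of the two groups, in list order, and $\hat\eta''$ uses the second halves. With $\bar D_\ell$ the average at level $\ell$, the estimator is
$$\hat B=\sum_{\ell\le\ell^*}\bar D_\ell,\qquad \hat V=\hat V_0+\hat B .$$
It uses $\sum_\ell2m_\ell K_\ell<r$ reviews. If the list runs out, we set $\hat B=0$.

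## 4 Theoretical Results

We write $\|\cdot\|_p$ for the $L_p(P)$ norm. Unless stated otherwise, positive constants $c,C$ depend only on $\nu,\alpha,\beta$ below.

### 4.1 Theoretical results for the remainder

**Assumption 1.** For some $\nu\in(0,1/4]$, we have $|Y|\le1$ and $P(A_t=a\mid S_t)\ge\nu$ for $a=0,1$. The working functions satisfy $\nu\le p_t\le1$, $|q_t|\le1$ and $|\mu|\le5/\nu^2$.

These are the usual boundedness and positivity conditions. The bounds on the working functions can be enforced by truncation.

Let $\bar u(z,y)=E(u\mid Z=z,Y_2=y,I_2=1)$ and define $\bar b$ likewise, taking versions with $|\bar u|\le\nu^{-2}$ and $|\bar b|\le2$. The correction $\hat B$ targets $\bar B=E(I_2\bar u\bar b)$. By (2), orthogonality and Cauchy–Schwarz,
$$|B-\bar B|\le\Delta:=\nu^{-1}\|p_1-\pi_1\|_2\|q_1-Q_1\|_2+\|I_2(u-\bar u)\|_2\|I_2(b-\bar b)\|_2 .\tag{3}$$
Proposition 4 shows that unlabeled data alone can make $\Delta$ negligible.

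We measure roughness in $Y_2$ by the variation
$$[f]_a=\sup_{y_0\le y_1\le\cdots\le y_p\ \text{in }\mathcal Y}\Big(\sum_i|f(y_i)-f(y_{i-1})|^{1/a}\Big)^a .$$
Fix $\alpha,\beta\in(0,1/2)$, let $s=\alpha+\beta$, and put
$$M_\pi=\big\|[\bar u(Z,\cdot)]_\alpha\big\|_4,\qquad M_Q=\big\|[\bar b(Z,\cdot)]_\beta\big\|_4 .$$

**Assumption 2.** We have $s>1/2$ and $M_\pi,M_Q<\infty$, and Step III uses $\zeta=2/(1+2s)$.

If $\mathcal Y$ is finite, then $[f]_a\le2|\mathcal Y|^a\sup|f|$, so the assumption holds for every law with $\alpha=\beta=1/3$. This covers the binary outcomes in the application of Sonabend-W et al.

If $\mathcal Y=[0,1]$, two conditions suffice. First, $u$ and $b$ are Hölder in $y$ of orders $\alpha$ and $\beta$. Second, the density of $Y_2$ given $H_2$ and $I_2=1$ is bounded below and is Hölder in $y$ of order $\max(\alpha,\beta)$. If the constants are uniform in $H_2$, then $\bar u$ and $\bar b$ are ratios of Hölder functions, and $M_\pi,M_Q$ are bounded over all partitions. No smoothness in $H_2$ is involved.

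Define
$$\Lambda(m,J)=\frac Jm+M_\pi^2J^{-2\alpha}+M_Q^2J^{-2\beta}+mM_\pi^2M_Q^2J^{-2s}.$$

**Theorem 1 (Error of the correction).** *Under Assumptions 1 and 2, Steps I–III applied to an infinite list satisfy*
$$E(\hat B-\bar B)^2\le\frac Cr\Big\{\|u\|_4^2+\|b\|_4^2+m_0\|u\|_4^2\|b\|_4^2+\Lambda(m_0,J_0)\Big\}.$$
*They read more than $N$ records with probability at most $2kr/(\nu N)$.*

For $\epsilon_Q,\epsilon_\pi\in(0,1]$ and an integer $J\ge1$, let $\mathcal P$ be the set of laws that satisfy Assumption 1 and
$$\|u\|_4\le\epsilon_\pi,\qquad\|b\|_4\le\epsilon_Q,\qquad M_\pi\le J^\alpha\epsilon_\pi,\qquad M_Q\le J^\beta\epsilon_Q .$$
These inequalities hold if $|\mathcal Y|\le J$, $|u|\le\epsilon_\pi/2$ and $|b|\le\epsilon_Q/2$. Thus $J$ is an effective number of outcome levels. Put
$$\Gamma=\epsilon_Q^2+\epsilon_\pi^2+\sqrt J\,\epsilon_Q\epsilon_\pi,\qquad\rho=\min\big\{\epsilon_Q\epsilon_\pi,\sqrt{\Gamma/r}\big\},$$
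with $\rho=\epsilon_Q\epsilon_\pi$ when $r=0$.

**Theorem 2 (Minimax remainder).**

*(a) Let $s>1/2$ and $\sqrt J\epsilon_Q\epsilon_\pi\le K$. For any rule, working functions and partition, $\hat V$ can be tuned from $(\epsilon_Q,\epsilon_\pi,J,r)$, with $\hat B=0$ allowed, so that for all $P\in\mathcal P$ and $t>0$,*
$$P\{|R(\hat V)|>\Delta+t\rho\}\le\frac{C}{t^2}+\frac{2kr}{\nu N}.$$
*Here $C$ also depends on $K$.*

*(b) Let $\alpha,\beta\in(0,1/2)$ be arbitrary. There are absolute constants $c,C_0$ with the following property. If $k\ge C_0(n^2+r)$, there are a rule, working functions and a partition into $k$ cells such that, for every $N\le\infty$ and every procedure $\tilde V$ with budget $r$,*
$$\sup_{P\in\mathcal P:\ \Delta=0}P\{|R(\tilde V)|\ge c\rho\}\ge\frac14 .$$
*The same bound holds with $\tilde V-V$ in place of $R(\tilde V)$.*

**Remark 1.**

1) Suppose unlabeled data are plentiful and the conditions of (a) hold. Then (1) can hold uniformly with remainder $o_P(n^{-1/2})$ if and only if
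$$\min\{n\epsilon_Q^2\epsilon_\pi^2,\ n\Gamma/r\}\to0 .$$
The first entry is the condition of Sonabend-W et al. Taking $r=0$ shows that it is necessary for their design, even when the law of $U$ is known.

2) For a binary outcome with both errors uniformly of order $n^{-1/10}$, random labels give error $n^{-1/5}$ at best. The expansion is restored exactly when $r\gg n^{4/5}$.

3) Real-valued outcomes cost more. If $\alpha=\beta=1/3$, the variations are bounded and both errors equal $\epsilon$, then $J\asymp\epsilon^{-3}$. When the product condition fails, one needs $r\gg n\epsilon^{1/2}$, compared with $r\gg n\epsilon^2$ for a binary outcome.

4) Suppose $s<1/2$ and $r\le n$. Take $J=\lceil n^{2/(1+2s)}\rceil$, $\epsilon_\pi=J^{-\alpha}$ and $\epsilon_Q=J^{-\beta}$, so that $M_\pi,M_Q\le1$. Part (b) gives error at least $cn^{-2s/(1+2s)}\gg n^{-1/2}$. This is the one-dimensional exponent of Robins et al. (2009). No choice of records can therefore lower the threshold in Assumption 2.

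### 4.2 Theoretical results for the value of the Q-learning rule

Linear $Q$-learning produces rules $d_{\theta,t}=1\{H_{t1}^\top\gamma_t>0\}$, where $H_{t1}$ is a feature vector of $H_t$ and $\gamma_t$ is part of $\theta$. Let $\bar\theta$ solve the population normal equations. The target of Sonabend-W et al. is $\bar V=V(d_{\bar\theta})$.

We use cross-fitting (Chernozhukov et al., 2018). Split $\mathcal L$ into equal halves $\mathcal L_1,\mathcal L_2$, and split $\mathcal U$ into a training half and a pool. For $i=1,2$, fit $\hat\theta^{(i)}$ and the working functions on $\mathcal L_{3-i}$ and the training half. Compute the estimator of Section 3 for the fitted rule from $\mathcal L_i$ and the pool. The two folds draw their clusters from successive stretches of the pool. In this subsection, $\hat V$ is the average of the two estimates.

**Assumption 3.** Assumptions 1 and 2 hold in each fold, with $M_\pi,M_Q$ bounded by a constant. In addition:

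(i) $\hat\theta^{(i)}-\bar\theta=\mathbb P_{\mathcal L_{3-i}}\psi^\theta+o_P(n^{-1/2})$ for a centered, square-integrable $\psi^\theta$. Also $H_{t1}^\top\bar\gamma_t\ne0$ almost surely on $\{H_{t1}\ne0\}$, and $V(d_\theta)$ is differentiable at $\bar\theta$ with gradient $\dot V$.

(ii) The fitted $p_t,q_t,\mu$ converge in $L_2(P)$, in probability, to fixed limits $p_t^\infty,q_t^\infty,\mu^\infty$, which may be wrong.

(iii) The partition is nonrandom, $kn/N\to0$, and $\Delta=o_P(n^{-1/2})$.

Condition (i) consists of the expansion that Sonabend-W et al. obtain for SSL $Q$-learning, their nonzero treatment effect condition, and differentiability of the kind used in their influence function. Condition (iii) follows from $n/N\to0$ and their product condition by taking $k=1$, since always $\Delta\le C\sum_t\|p_t-\pi_t\|_2\|q_t-Q_t\|_2$.

Let $\phi^\infty$ be the score formed from $d_{\bar\theta}$ and the limits in (ii), and put
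$$\psi=\phi^\infty-\mu^\infty-E(\phi^\infty-\mu^\infty)+\dot V^\top\psi^\theta,\qquad\sigma^2=E\psi^2 .$$

The following *pilot rule* chooses the budget in each fold without knowledge of the errors. For $0\le j\le\lceil\log\log n\rceil$, form $\lceil\sqrt n\rceil$ clusters with $(m,J)=(2^{j+1},\lfloor2^{\zeta j}\rfloor)$, and compute
$$\hat G_j=2^{j+1}\cdot\operatorname{average}(\hat\eta^2)+2^{-(1-\zeta)j}.$$
Let $\hat G=\min_j\hat G_j$. Run Step III on fresh records, with the minimizing pair as $(m_0,J_0)$ and with $r=\lfloor n\min(1,\hat G^{1/2})\rfloor$.

**Theorem 3 (Asymptotic normality).** *Let Assumption 3 hold.*

*(a) Fix $\delta>0$ and $(m_0,J_0)$, and use $r=\lfloor\delta n\rfloor$ in each fold. Let $\hat v=(n/4)\sum_{i,\ell}\hat s_{i\ell}^2/K_\ell$, where $\hat s_{i\ell}^2$ is the empirical variance of $D_\ell$ in fold $i$, with divisor $K_\ell$. If $\sigma>0$, then $\hat v=O_P(1)$ and*
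$$\frac{\sqrt n(\hat V-\bar V)}{\sqrt{\sigma^2+\hat v}}\xrightarrow{d}\mathcal N(0,1).$$

*(b) Suppose $p_2^\infty$ and $q_2^\infty$ are the true functions for $d_{\bar\theta}$, and use the pilot rule. Then the total number of reviews is $o_P(n)$, and*
$$\sqrt n(\hat V-\bar V)=\frac1{\sqrt n}\sum_{i=1}^n\psi(L_i)+o_P(1)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

**Proposition 4 (Unlabeled data control $\Delta$).** *Let Assumption 1 hold. Use nested partitions that generate the Borel sets, with $k\to\infty$ and $k\le\sqrt N$ as $N\to\infty$. Obtain $p_1$ from a universally $L_2$-consistent estimator of $P(A_1=1\mid O_1)$ on the training half, such as nearest neighbors (Stone, 1977). Let $\hat\theta^{(i)}$ and $q_2$ use a number of unlabeled records that depends only on $n$. Then for every $P$ there is a sequence $N_0(n)$ such that Assumption 3(iii) holds whenever $N\ge N_0(n)$.*

**Remark 2.**

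1) Part (a) allows $q_1$, $q_2$, $p_2$ and $\mu$ all to be wrong. Part (b) allows them to converge arbitrarily slowly, and uses $n\{1+o_P(1)\}$ labels in total.

2) Suppose all limits are correct, $\mu^\infty=E(\phi^\infty\mid U)$, and $\psi^\theta=\psi^\theta_{\rm SUP}-E(\psi^\theta_{\rm SUP}\mid U)$, where $\psi^\theta_{\rm SUP}$ is the influence function of supervised $Q$-learning. Then $\sigma^2=E\operatorname{Var}(\varphi\mid U)$ for the supervised influence function $\varphi=\phi^\infty-\bar V+\dot V^\top\psi^\theta_{\rm SUP}$. This is the efficiency bound for random labeling (Xu et al., 2025, Theorem 3.1).

3) Intervals for $\bar V$ require an estimate of $\dot V$, as they do in Sonabend-W et al. For the average value of the two fitted rules, the same proof applies with the $\dot V$ term deleted. The sample variance of the cross-fitted $\phi-\mu$ then estimates $\sigma^2$.

### 4.3 Theoretical results for longer horizons

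Sonabend-W et al. note that inverse probability weights become unstable as stages are added, and suggest that unlabeled data may help. We quantify this for binary outcomes.

Take $T\ge4$ stages and $N=\infty$. Let the covariates have finite ranges of arbitrary size, let $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$, and let $Y_1$ and $O_{T+1}$ be constant. Let $\mathcal P_T$ be the laws such that:

(i) $P(A_t=a\mid H_t,Y_1,\dots,Y_t)\ge\nu$ for $a=0,1$;

(ii) the law of $(O_{t+1},Y_{t+1})$ given $(H_t,A_t,Y_1,\dots,Y_t)$ depends on past outcomes only through $Y_t$;

(iii) $P(Y_t=y\mid H_t,A_t)\ge\nu$ for $y=0,1$ and $2\le t\le T$.

Dependence on the visible history is unrestricted. The value $V$ is the mean of $\sum_{t=1}^TY_{t+1}$ when $A_t=d_t(H_t)$ and the transitions are those in (ii).

**Theorem 5 (Dependence on the horizon).**

*(a) With $r\ge1$ chosen reviews and no other labels,*
$$cT^2\min(1,T/r)\le\inf_{\tilde V}\sup_{P\in\mathcal P_T}E(\tilde V-V)^2\le CT^2\min(1,T/r).$$
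*The upper bound holds for every rule, and the lower bound holds for the rule that always treats.*

*(b) With $n$ random labels and no chosen reviews, the minimax risk for that rule is at least $c\min(1,2^T/n)$.*

**Remark 3.** Part (b) is the familiar curse of horizon (Jiang and Li, 2016), and shows that unlimited unlabeled data do not remove it. If treatments depended only on $H_t$, rejection sampling on the visible weights would give one on-policy trajectory per review, and risk at most $T^2/r$. The extra factor $T$ in (a) is therefore caused by the unlabeled confounders.

## 5 Discussion

Random labels and chosen labels serve different purposes in the two-stage problem. The first determine the leading term of (1). The second remove its bias, at the cost given by Theorem 2.

The gain requires that the analyst can choose some charts, and that the unlabeled set is large enough for close matching. Proposition 4 gives no rate for $N_0(n)$, which depends on how rough the law is in the visible history. For long horizons the unlabeled set must still be exponentially large; it is the number of reviews that becomes polynomial. We report no numerical experiments.

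Three questions remain open here: the boundary case $s=1/2$, the exact rate when $\sqrt J\epsilon_Q\epsilon_\pi\to\infty$, and long horizons with real-valued outcomes.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 1

Step I selects records at stopping times of an i.i.d. list. Hence the clusters are independent, and the cell of each has the law of $Z$. Given the cell $z$, the groups are independent i.i.d. samples from $P_z=P(\cdot\mid Z=z)$ and $P_z^1=P(\cdot\mid Z=z,I_2=1)$.

The expected number of records read for a cluster of size $m$ is at most
$$1+\sum_{z:P(Z=z)>0}P(Z=z)\,\frac{m(1+1/\nu)}{P(Z=z)}\le\frac{3km}\nu .$$
The cluster sizes sum to at most $r/2$, so Markov's inequality gives the last claim.

Since $2s\zeta=2-\zeta$ and $\alpha,\beta<1/2$, both $2\alpha\zeta$ and $2\beta\zeta$ exceed $1-\zeta$. Checking the four terms of $\Lambda$ gives
$$\Lambda(m_\ell,J_\ell)\le C2^{-(1-\zeta)\ell}\Lambda_0,\qquad\Lambda_0=\Lambda(m_0,J_0).\tag{4}$$
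Apply Lemma 7 to the three statistics in $D_\ell$. The terms $\eta(z)$ and the linear terms cancel exactly, so
$$m_\ell ED_\ell^2\le C2^{-(1-\zeta)\ell}\Lambda_0\qquad(\ell\ge1).\tag{5}$$
For $\ell\le\ell^*$ we have $K_\ell\ge r/\{8(\ell+1)^2m_\ell\}$. Summing over levels,
$$\operatorname{Var}\hat B\le C(m_0ED_0^2+\Lambda_0)/r .$$

The expectations telescope to $E\hat B=E\hat\eta(m_{\ell^*},J_{\ell^*})$. Since $K_{\ell^*+1}=0$, we have $m_{\ell^*}>r/\{8(\ell^*+2)^2\}$. Lemma 7 and (4) then give $(E\hat B-\bar B)^2\le C\Lambda_0(\ell^*+2)^22^{-(1-\zeta)\ell^*}/r$. Therefore
$$E(\hat B-\bar B)^2\le C(m_0ED_0^2+\Lambda_0)/r ,\tag{6}$$
and (12) completes the proof. ∎

### A.2 Proof of Theorem 2

**Part (a).** Take $J_0=J$ and $m_0=\lceil2J+\sqrt J/(\epsilon_Q\epsilon_\pi)\rceil$. Then
$$\frac{\sqrt J}{\epsilon_Q\epsilon_\pi}\le m_0\le(2K+2)\frac{\sqrt J}{\epsilon_Q\epsilon_\pi},$$
so the expression in braces in Theorem 1 is at most $C\Gamma$.

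If $r\ge4m_0$ and $\Gamma/r\le\epsilon_Q^2\epsilon_\pi^2$, use Steps I–III. The claim follows from $R(\hat V)=\hat B-B$, (3), Theorem 1 and Markov's inequality.

Otherwise set $\hat B=0$, so that $|R(\hat V)|\le\Delta+\epsilon_Q\epsilon_\pi$. In this case $\epsilon_Q\epsilon_\pi\le C\rho$, because $r<4m_0$ implies $\Gamma/r\ge\epsilon_Q^2\epsilon_\pi^2/(8K+8)$.

**Part (b).**

*(I) The laws.* Take $d_t\equiv1$, $p_t\equiv1/2$ and $q_t\equiv\mu\equiv0$. Let $O_1,W_1,W_2$ be constant. Let $A_1,A_2$ be fair coins and $O_2=Z$ uniform on $\{1,\dots,k\}$, all independent. This fixes the law of $U$.

Let $J'\in\{1,J\}$, $a=\epsilon_\pi/4$ and $a'=\epsilon_Q/4$. The outcome $Y_2$ takes $2J'$ values, indexed by $(j,\xi)$ with $1\le j\le J'$ and $\xi=\pm1$. The total outcome is $Y=\pm1$. The laws are indexed by signs $\lambda_{zj}$ and $\chi_z$. Given $U$, the index $j$ is uniform, and:

- if $A_2=0$, then $\xi$ has mean $a\lambda_{zj}$;
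- if $A_2=1$, then $\xi$ has mean zero;
- in both cases, $Y$ has conditional mean $a'\chi_z\lambda_{zj}\xi$.

Bayes' rule gives $1/\pi_2=2+a\lambda_{zj}\xi$, so Assumption 1 holds. Moreover $|u|\le2a$, $\bar u=a\lambda_{zj}\xi$ and $b=\bar b=a'\chi_z\lambda_{zj}\xi$. Each law therefore lies in $\mathcal P$ and has $\Delta=0$. Since $P(j,\xi\mid Z=z)=(2+a\lambda_{zj}\xi)/(4J')$ and $E\phi=E(Y\mid A_2=1)=0$,
$$B=V=\frac{aa'}2\,\bar\chi,\qquad\bar\chi=\frac1k\sum_z\chi_z .\tag{7}$$
As $\tilde V-\hat V_0$ is itself an estimator, both claims follow from a lower bound for estimating $V$.

Give the signs independent priors, with $\lambda_{zj}$ fair and $E\chi_z=\vartheta\in[0,1/2]$. Let $\mathbf P_\vartheta$ be the resulting law of the data. Condition on all visible parts and on the randomization of the procedure, whose laws do not involve the signs. In (II)–(IV), we also assume that the $n$ random labels fall in distinct cells. This is an event about the visible parts, and it fails with probability at most $n^2/(2k)$.

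*(II) The likelihood.* A label in cell $z$ reveals a uniform $j$ and one informative sign. If $A_2=0$, the sign is $\xi$, with mean $a\lambda_{zj}$. If $A_2=1$, it is $\xi Y$, with mean $a'\chi_z\lambda_{zj}$.

When $A_2=0$, the label also contains $Y$, whose law plays no part in $\pi_2$, $Q_2$ or (7). We therefore change the laws in (I) by making $Y$ a fair sign when $A_2=0$. All conclusions of (I) are unchanged, and the sign just described is then the only informative part of a label.

Let $\Sigma_{zj}(t)$ and $\Sigma'_{zj}(t)$ be the sums of the two kinds of signs after $t$ reviews, including the random labels. Put
$$x_{zj}=\tanh(\Sigma_{zj}\operatorname{artanh}a),\qquad x'_{zj}=\tanh(\Sigma'_{zj}\operatorname{artanh}a').$$
The choice of records contributes no factor involving the signs. The likelihood is therefore proportional to $\prod_{z,j}(1+\lambda_{zj}x_{zj})(1+\chi_z\lambda_{zj}x'_{zj})$. Averaging over $\lambda$ gives $\prod_{z,j}(1+\chi_zx_{zj}x'_{zj})$.

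Under $\mathbf P_0$, let $h_z(t)$ be the posterior mean of $\chi_z$. It is a martingale that starts at zero and changes only at reviews in cell $z$. The posterior factorizes over cells, so $d\mathbf P_\vartheta/d\mathbf P_0=\prod_z\{1+\vartheta h_z(r)\}$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_\vartheta)\le\vartheta^2\mathcal I,\qquad\mathcal I=\sum_z\mathbf E_0h_z(r)^2 .\tag{8}$$

*(III) A maximal inequality.* Let $\mathcal V$ be the set of cells that receive a review, so $|\mathcal V|\le r$. We claim that
$$\mathbf E_0\sum_{z\in\mathcal V}\sum_j\max_tx_{zj}(t)^2\le72a^2r,\qquad\mathbf E_0\sum_{z\in\mathcal V}\sum_j\max_tx'_{zj}(t)^2\le72a'^2r .\tag{9}$$
Given the signs, write $\Sigma_{zj}(t)=\Sigma_{zj}(0)+X_{zj}(t)+a\lambda_{zj}N_{zj}(t)$. Here $N_{zj}$ counts the reviews that contribute to this sum, and $X_{zj}$ is a martingale with $EX_{zj}(r)^2\le EN_{zj}(r)$. Since $|x_{zj}|\le\min(1,2a|\Sigma_{zj}|)$ and $\min(1,y)^2\le y$ for $y\ge0$,
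$$x_{zj}(t)^2\le12a^2\{\Sigma_{zj}(0)^2+X_{zj}(t)^2+N_{zj}(t)\}.$$
The first and third terms in braces each sum to at most $r$ over $z\in\mathcal V$ and $j$. By Doob's inequality, the expected sum of the maxima of the second is at most $4r$. This proves the first bound in (9), and the second is proved in the same way.

*(IV) Two bounds on $\mathcal I$.* If $J'=1$, then $h_z=x_{z1}x'_{z1}$. By (9), $\mathcal I\le Cr\gamma_1$ with $\gamma_1=\min(\epsilon_Q,\epsilon_\pi)^2$.

Now let $J'=J$. Consider a review in cell $z$ with $A_2=0$ that reveals the index $j$. Let $x,x',h$ be the values of $x_{zj},x'_{zj},h_z$ just before it. Given the past, $j$ and $\chi_z=\pm1$, the new sign $\xi$ has mean $f_\pm=a(x\pm x')/(1\pm xx')$. Thus $|f_\pm|\le1/4$ and
$$|f_+-f_-|=\frac{2a|x'|(1-x^2)}{1-x^2x'^2}\le2a|x'| .$$
Let $\bar f$ be the posterior average of $f_\pm$. By Bayes' rule, the increment of $h_z$ is
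$$\frac{(1-h^2)(f_+-f_-)\,\xi}{2(1+\bar f\xi)},$$
which is at most $2a|x'|$ in absolute value. By symmetry, the bound is $2a'|x|$ when $A_2=1$.

The procedure cannot choose $j$, which is uniform given the past. The conditional second moment of an increment is therefore at most $4J^{-1}\sum_j(a^2x_{zj}'^2+a'^2x_{zj}^2)$.

Stop each $h_z$ after the $m$th review in its cell. At most $r/m$ cells receive more than $m$ reviews, and $|h_z|\le1$. Orthogonality of martingale increments and (9) give
$$\mathcal I\le\frac rm+\frac{576\,m\,r\,a^2a'^2}J .$$
Taking $m=\lceil\sqrt J/(\epsilon_Q\epsilon_\pi)\rceil$ yields $\mathcal I\le Cr\gamma_2$ with $\gamma_2=\epsilon_Q\epsilon_\pi/\sqrt J$.

*(V) Testing.* In both cases $\mathcal I\le C_1r\gamma$, with $\gamma\le1$ and $C_1$ absolute. Take $\vartheta=\min\{1/2,(8C_1r\gamma)^{-1/2}\}$. Remove the conditioning. By (8) and Pinsker's inequality, the total variation distance between $\mathbf P_0$ and $\mathbf P_\vartheta$ is at most $1/4+n^2/(2k)$.

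Under either prior, $|\bar\chi-E\bar\chi|\ge\vartheta/4$ has probability at most $16/(k\vartheta^2)$. For $C_0$ large, this probability and $n^2/(2k)$ are both at most $1/20$.

By (7), an estimate within $aa'\vartheta/8$ of $V$ determines $\bar\chi$ to within $\vartheta/4$. It then identifies the prior, outside the event just bounded. The two probabilities of an error of at least $aa'\vartheta/8$ must therefore sum to at least $1-1/4-3/20>1/2$. So one of the laws gives such an error with probability at least $1/4$.

For $\gamma_1$ and $\gamma_2$, this error has order
$$\min\Big\{\epsilon_Q\epsilon_\pi,\frac{\max(\epsilon_Q,\epsilon_\pi)}{\sqrt r}\Big\}\quad\text{and}\quad\min\Big\{\epsilon_Q\epsilon_\pi,\Big(\frac{\sqrt J\epsilon_Q\epsilon_\pi}r\Big)^{1/2}\Big\},$$
respectively. The larger of these is at least $\rho/\sqrt3$. ∎

### A.3 Proof of Theorem 3

Constants here may also depend on $\delta$, the fixed tuning and the bound on $M_\pi,M_Q$. Both designs use $O(n)$ reviews. By the count in A.1 and $kn/N\to0$, the pool runs out with vanishing probability. We may therefore draw the clusters from an infinite list.

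In fold $i$, with $\hat d=d_{\hat\theta^{(i)}}$,
$$\hat V^{(i)}-\bar V=(\mathbb P_{\mathcal L_i}-P)(\phi-\mu)+(\mathbb P_{\rm pool}-P)\mu+(\hat B^{(i)}-\bar B^{(i)})+(\bar B^{(i)}-B^{(i)})+\{V(\hat d)-\bar V\}.$$
Assumption 3(i) gives $P(\hat d_t\ne d_{\bar\theta,t})\to0$ in probability. With (ii) and boundedness, $\phi-\mu$ converges in $L_2(P)$ to $\phi^\infty-\mu^\infty$. By Chebyshev's inequality given the training data, substituting this limit changes the first term by $o_P(n^{-1/2})$.

The second term is $O_P(N^{-1/2})$, and the fourth is at most $\Delta$ in absolute value. The last is $\dot V^\top\mathbb P_{\mathcal L_{3-i}}\psi^\theta+o_P(n^{-1/2})$. Averaging over folds,
$$\sqrt n(\hat V-\bar V)=\sqrt n\,\mathbb P_n\psi+\frac{\sqrt n}2\sum_{i=1}^2(\hat B^{(i)}-\bar B^{(i)})+o_P(1).\tag{10}$$

**Part (a).** Let $\mathcal F$ be generated by $\mathcal L$ and the training half of $\mathcal U$. Let $D_\ell^\infty$ be the statistic $D_\ell$ computed with the limiting rule and functions. Its variance is nonrandom and bounded, but depends on $n$ through the partition. Every subsequence has a further subsequence along which $\operatorname{Var}D_\ell^\infty\to v_\ell$ for all $\ell$. It suffices to argue along this subsequence.

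Fix $\ell$, and build $D_\ell$ and $D_\ell^\infty$ from the same list and marks. Consider the successive records in the selected cell, each of which has marginal law $P$. With probability at least $1-4m_\ell/(\nu M)$, both clusters lie among the first $M$ of them. For fixed $M$, the two rules agree on these records with probability tending to one, and the two versions of $g$ and $e$ differ by $o_P(1)$. Hence $D_\ell-D_\ell^\infty\to0$ in probability. Both statistics are bounded, so $\operatorname{Var}(D_\ell\mid\mathcal F)\to v_\ell$ in probability.

For fixed $\ell$, we have $n/K_\ell\to4(\ell+1)^2m_\ell/\delta$. Given $\mathcal F$, any fixed set of levels consists of independent averages of bounded i.i.d. variables. The Lindeberg theorem applies to them, and their empirical variances are consistent.

By (5), the levels above $\ell_1$ contribute at most $C\sum_{\ell>\ell_1}(\ell+1)^22^{-(1-\zeta)\ell}$ to the conditional variance in (10) and to $E(\hat v\mid\mathcal F)$. This tends to zero as $\ell_1\to\infty$, uniformly in $n$. The bias bound in A.1 is $o(n^{-1/2})$, because $\ell^*\to\infty$.

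The second term of (10) thus converges, conditionally on $\mathcal F$, to $\mathcal N(0,v)$, where $v=(2/\delta)\sum_\ell(\ell+1)^2m_\ell v_\ell\le C$ is nonrandom. Also $\hat v\to v$ in probability. The first term of (10) is $\mathcal F$-measurable and converges to $\mathcal N(0,\sigma^2)$. The joint characteristic function factorizes in the limit, which proves (a).

**Part (b).** Work in one fold, and let $G_j$ be the mean of $\hat G_j$ given the training data. Pilot clusters have size at most $4\log n$, so the pilot uses $O(\sqrt n\log n)$ reviews.

As $\hat\eta$ is bounded, Chebyshev's inequality gives $\max_j|\hat G_j-G_j|=O_P(n^{-1/4}\log^2n)$. Both $G_j$ and $\hat G_j$ are at least $1/(2\log n)$. Hence $\max_j|\hat G_j/G_j-1|\to0$ in probability, and $r\ge4m_0$ for large $n$.

Applying (4) with $(m_0,J_0)=(2,1)$ shows that the $j$th pilot pair has $\Lambda\le C2^{-(1-\zeta)j}\le CG_j$. The functions $u$ and $b$ are bounded and tend to zero in $L_2$, hence in $L_4$. By (12), for each fixed $j$,
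$$G_j\le C2^{-(1-\zeta)j}+o_P(1).$$
It follows that $\hat G\to0$ in probability, so $r=o_P(n)$.

Let $\hat\jmath$ be the selected index. Given the training and pilot data, (6) bounds the mean of $n(\hat B-\bar B)^2$ by $CnG_{\hat\jmath}/r=O_P(\hat G^{1/2})=o_P(1)$. The second term of (10) therefore vanishes. ∎

### A.4 Proof of Proposition 4

By boundedness, $\Delta\le C\|p_1-\pi_1\|_2+C\|I_2(b-\bar b)\|_2$. Fix $n$ and let $N\to\infty$. The first norm tends to zero in mean by universal consistency.

The rule and $b$ do not change with $N$. Under $P(\cdot\mid I_2=1)$, the functions $\bar b$ are conditional expectations of $b$ on $\sigma$-fields that increase to $\sigma(S_2)$. By martingale convergence and bounded convergence, the second norm also tends to zero in mean.

Choose $N_0(n)\ge n^4$ so that $E\Delta\le1/n$ in both folds for all $N\ge N_0(n)$. Then also $kn/N\le1/n$. ∎

### A.5 Proof of Theorem 5

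**Upper bound in (a).** Build a trajectory as follows. Copy $O_1$ from a fresh record. Given $(h_t,y_t)$, review fresh records with $H_t=h_t$ and $A_t=d_t(h_t)$ until one has $Y_t=y_t$, and copy its $(O_{t+1},Y_{t+1})$. By (i), such records exist almost surely. By (ii), the trajectory has exactly the law that defines $V$. By (iii), each review succeeds with conditional probability at least $\nu$.

Average the total outcomes of $M=\lfloor\nu r/(2T)\rfloor$ independent trajectories. Return zero if $M=0$ or the budget runs out. If $M=0$, then $T/r>\nu/2$ and the trivial bound $T^2$ suffices.

Otherwise the budget runs out with probability at most $P\{\mathrm{Bin}(r,\nu)<\nu r/2\}\le e^{-\nu r/8}$. The risk is then at most $T^2/M+T^2e^{-\nu r/8}\le CT^3/r$.

**Lower bound in (a).** Let $m$ be the largest odd integer not exceeding $T/2$, so that $m\ge T/6$ and $T-m-1\ge T/4$. For $\delta\in[0,1/4]$ define a law as follows.

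- For $2\le t\le m+1$, given the past, $A_t$ is fair. The outcome $Y_t$ is Bernoulli$(1/2+\delta)$ if $A_1=\dots=A_{t-1}=1$ and $A_t=0$, and is fair otherwise. This specifies the joint law of $(Y_t,A_t)$. Set $O_{t+1}=A_tY_t$.
- The outcomes $Y_{m+3},\dots,Y_{T+1}$ are conditionally independent. They are Bernoulli$(3/4)$ if most of $O_3,\dots,O_{m+2}$ equal one, and Bernoulli$(1/4)$ otherwise.
- All other treatments and outcomes are independent fair coins. All other covariates and all surrogates are constant.

These laws lie in $\mathcal P_T$, and the law of $U$ does not depend on $\delta$. Given $U$, the only outcome whose law can depend on $\delta$ is $Y_t$ at the first untreated stage. Under any design, the divergence of the data under $\delta$ from the data under $0$ is therefore at most $4r\delta^2$.

Under the rule that always treats, $O_3,\dots,O_{m+2}$ are independent Bernoulli$(p)$ with $p=(1+\delta)/2$. The derivative in $p$ of the probability of a majority is
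$$m\binom{m-1}{(m-1)/2}\{p(1-p)\}^{(m-1)/2},$$
which is at least $c\sqrt m$ for $\delta\le1/(4\sqrt m)$. The means of the earlier outcomes are nondecreasing in $\delta$. Hence $V_\delta-V_0\ge cT\sqrt m\,\delta$.

Take $\delta=\max(r,m)^{-1/2}/4$. The divergence is at most $1/4$, and Le Cam's two-point bound gives risk at least $cT^2\min(1,T/r)$.

**Part (b).** Let the covariates and surrogates be constant. Let all treatments and outcomes be independent fair coins, except that $Y_{T+1}$ is Bernoulli$(1/2+\delta)$ when every $A_t=1$. The law of $U$ does not depend on $\delta$, the value changes by $\delta$, and $n$ random labels have divergence at most $4n2^{-T}\delta^2$. Apply the two-point bound with $\delta=\min(1,2^T/n)^{1/2}/4$. ∎

## Appendix B. Technical Lemmas

**Lemma 6.** *Let $1\le J\le m/2$, and cut $m$ independent uniform points on $(0,1)$ as in Step II. Let block $j$ have length $l_j$ and $n_j$ interior points, and let $o_j(f)$ be the oscillation of $f$ on its interior. Then $m/(3J)\le n_j\le2m/J$ and $E(l_j-n_j/m)^2\le3n_j/m^2$. For $a\in(0,1/2)$ and $i=1,2$,*
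$$\Big\{E\Big(\sum_jl_j^{\,i}\,o_j(f)^2\Big)^2\Big\}^{1/2}\le C_aJ^{1-i-2a}[f]_a^2 .$$

*Proof.* The case $J=1$ is immediate. Otherwise the bounds on $n_j$ follow from the choice of ranks, and $l_j$ is Beta$(n_j+1,m-n_j)$. Its mean is within $1/m$ of $n_j/m$, and its variance is at most $(n_j+1)/m^2$. For integers $t\ge1$, $El_j^t\le\{(n_j+t)/m\}^t$. So every moment of $Jl_j$ is bounded uniformly in $m$ and $J$.

Let $p=1/(1-2a)$. Since $\sum_jo_j(f)^{1/a}\le[f]_a^{1/a}$, Hölder's inequality gives
$$\sum_jl_j^{\,i}\,o_j(f)^2\le[f]_a^2\,J^{1/p-i}\Big\{\frac1J\sum_j(Jl_j)^{ip}\Big\}^{1/p}.$$
By Jensen's inequality, the second moment of the last factor is at most $\{\max_jE(Jl_j)^{2ip}\}^{1/p}$, which is bounded. ∎

**Lemma 7.** *Let Assumptions 1 and 2 hold and $1\le J\le m/2$. Put $\kappa_z=P_z(I_2=1)$ and $\eta(z)=E(I_2\bar u\bar b\mid Z=z)$, so that $E\eta(Z)=\bar B$. For a cluster with cell $z$,*
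$$\hat\eta(m,J)=\eta(z)+\frac1m\sum_{\text{group 1}}\{g\bar b-\eta(z)\}+\frac{\kappa_z}m\sum_{\text{group 2}}\bar u\,(e-\bar b)+\mathcal R .\tag{11}$$
*Both sums have mean zero given $z$, and $mE\mathcal R^2\le C\Lambda(m,J)$. Moreover,*
$$mE\hat\eta(m,J)^2\le C\{m\|u\|_4^2\|b\|_4^2+\|u\|_4^2+\|b\|_4^2+\Lambda(m,J)\}.\tag{12}$$

*Proof.* Fix $z$. Let $F$ be the distribution function of $Y_2$ under $P_z^1$. For a record with mark $\omega$, put
$$\tau=F(Y_2-)+\omega\{F(Y_2)-F(Y_2-)\}.$$
Under $P_z^1$, $\tau$ is uniform and $Y_2=F^{-1}(\tau)$ almost surely. By positivity, the law of $Y_2$ under $P_z$ has density at most $1/\nu$ with respect to its law under $P_z^1$. Hence, almost surely, the ordering in Step II is the ordering by $\tau$.

Regard $\bar u$ and $\bar b$ as functions of $\tau$. Up to a null set, this does not increase their variations. For bounded $f$,
$$E_z\{gf(\tau)\}=\kappa_z\int_0^1\bar uf,\qquad E_zf(\tau)^2\le\frac1\nu\int_0^1f^2,\qquad E_z^1(e\mid\tau)=\bar b .\tag{13}$$
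The first identity follows from $E(g\mid S_2)=\pi_2u=E(I_2u\mid S_2)$. In particular $\eta(z)=\kappa_z\int\bar u\bar b$, and both sums in (11) are centered.

Let $\Pi$ denote averaging over blocks, let $u_j,b_j$ be the block averages of $\bar u,\bar b$, and let $\hat b$ be the step function with values $\hat b_j$. Then $\mathcal R=\mathcal R_1+\kappa_z(\mathcal R_2+\mathcal R_3)$, where
$$\mathcal R_1=\frac1m\sum_{\text{group 1}}g(\hat b-\bar b)-\kappa_z\int\bar u(\hat b-\bar b),\qquad\mathcal R_2=-\int(\bar u-\Pi\bar u)(\bar b-\Pi\bar b),$$
$$\mathcal R_3=\sum_jl_ju_j(\hat b_j-b_j)-\frac1m\sum_{\text{group 2}}\bar u(e-\bar b).$$

Condition on the values of $\tau$ at the cut points. The interior records of each block, taken in random order, are then i.i.d. from $P_z^1$ restricted to that block. Different blocks and the cut records are independent. So $\hat b_j$ has conditional mean $b_j$ and conditional variance at most $4/n_j$. We bound the three terms, with $z$ fixed.

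(I) Given group 2, $\mathcal R_1$ is a centered i.i.d. average. By (13) and Lemma 6,
$$E\mathcal R_1^2\le\frac CmE\int(\hat b-\bar b)^2\le\frac Cm\Big(\frac Jm+J^{-2\beta}[\bar b]_\beta^2\Big).$$

(II) We have $\mathcal R_2^2\le\{\sum_jl_jo_j(\bar u)^2\}\{\sum_jl_jo_j(\bar b)^2\}$. Cauchy–Schwarz and Lemma 6 give
$$E\mathcal R_2^2\le CJ^{-2s}[\bar u]_\alpha^2[\bar b]_\beta^2 .$$

(III) Given the cut values, $\mathcal R_3$ is a sum of independent centered terms, one for each group 2 record. Each of the $J-1$ cut records contributes a term bounded by $C/m$. An interior record of block $j$ contributes
$$\Big(\frac{l_j}{n_j}-\frac1m\Big)\bar u(e-\bar b)+\frac{l_j}{n_j}\{u_j(e-b_j)-\bar u(e-\bar b)\}.$$
The expression in braces is at most $C\{o_j(\bar u)+o_j(\bar b)\}$ in absolute value. By Lemma 6,
$$\begin{aligned}E\mathcal R_3^2&\le\frac{CJ}{m^2}+CE\sum_j\frac{(l_j-n_j/m)^2+l_j^2\{o_j(\bar u)^2+o_j(\bar b)^2\}}{n_j}\\&\le\frac Cm\Big(\frac Jm+J^{-2\alpha}[\bar u]_\alpha^2+J^{-2\beta}[\bar b]_\beta^2\Big).\end{aligned}$$

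Average over $z$, applying Cauchy–Schwarz to the product in (II). This gives $mE\mathcal R^2\le C\Lambda(m,J)$.

Finally, Jensen's inequality and Cauchy–Schwarz give $E\eta(Z)^2\le E(I_2\bar u^2\bar b^2)\le\|u\|_4^2\|b\|_4^2$. By (13), the two linear terms in (11) have second moments at most $C\|b\|_2^2/m$ and $C\|u\|_2^2/m$. Together these bounds give (12). ∎
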